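# A short proof of manifold identification and superlinear convergence for the two-metric adaptive projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Xie proved that their two-metric adaptive projection method for $\ell_1$-norm minimization identifies the active manifold in finitely many iterations and converges with order $1+\delta$, where $\delta\in(0,1)$ is the exponent of its regularization parameter. Their theorem allows singular Hessians, nonisolated solutions and inexact Newton steps. We give a short, self-contained proof of the full theorem. One convexity inequality yields a sufficient condition for the linesearch to accept a step. At a stepsize proportional to the distance from the active manifold, this condition holds by continuity alone, which gives identification. On the manifold, one Taylor estimate verifies it at the unit stepsize and gives the rate. No descent lemma or global convergence result is needed.

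## 1 Introduction

This paper concerns the local behavior of a Newton-type method for

$$\min_{x\in\mathbb R^n}\ \psi(x)\triangleq f(x)+h(x),\qquad h(x)\triangleq\gamma\|x\|_1, \tag{1}$$

where $\gamma>0$ and $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable.

Wu and Xie [1] adapted the two-metric projection method of Bertsekas and Gafni [2, 3] to (1). Their method takes a proximal gradient step in the coordinates predicted to vanish and an inexact regularized Newton step in the others, with a common stepsize. Their main result [1, Theorem 4.4] concerns an optimal limit point that satisfies strict complementarity and an error bound, and near which the reduced Hessian is Lipschitz. It states that the iterates eventually lie on the active manifold and converge superlinearly to that point.

The proof in [1], the only one we know, has six lemmas and relies on three earlier theorems: a lower bound on the stepsize, global convergence, and the transfer of the error bound to the manifold. Its Newton phase belongs to a line of work on superlinear convergence under error bounds [4, 5, 6]. More recently, Lee and Wright [7] analyzed proximal Newton methods at degenerate solutions, with a different subproblem and linesearch. Wu, Lee and Xie [8] extended the transfer of error bounds to partly smooth functions. Zhou and Dai [9] proved identification and superlinear convergence for another method, assuming a nonsingular reduced Hessian.

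Our starting point is that identification does not require the Newton direction to be a descent direction. Let $z$ consist of the coordinates of the iterate that vanish at the solution. A stepsize $t$ of order $\|z\|$ already sets them to zero, and doing so lowers $\psi$ by a fixed multiple of $\|z\|$. The other coordinates move by only $o(t)$, so they cannot cancel this gain. Backtracking therefore stops no later than this stepsize, and the next iterate lies on the manifold.

Several ingredients are known. Linear growth normal to an active manifold goes back to Lewis [10]; see also [8, Theorem 3.6]. The use of a complementarity margin in the thresholding step is standard [11]. The bound on the Newton step by the distance to the solution set follows [4, 5] and also appears in [1]. Testing a regularized Newton step through the gradient at its *endpoint* is an idea from [12, 13]. The last step of our proof is a majorization argument of Kantorovich type [14].

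**Contribution** We prove the theorem of Wu and Xie for the same algorithm, with the same rate and no added hypothesis. There are three simplifications.

1. Identification follows from testing a single stepsize of order $\|z\|$. To our knowledge, this argument is new for the method. It replaces the descent analysis behind the stepsize bound in [1].
2. One acceptance test gives both identification and the unit stepsize, so no third-order expansion of the objective is needed.
3. A sequence of nested balls keeps the iterates near the solution, proves their convergence, and converts the rate of the residuals into a rate for the iterates.

**Organization** Sections 2 and 3 recall the background and the algorithm. Section 4 derives the acceptance test and states the theorem with its two main steps. Section 5 concludes, and Appendix A contains the remaining proofs.

**Notation** The solution set of (1) is $X^*$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $a^i$ for the $i$th entry of a vector, and $[a]_{\mathcal I}$ and $[M]_{\mathcal I\times\mathcal I}$ for subvectors and principal submatrices. Subvectors are regarded as elements of $\mathbb R^n$ by padding with zeros.

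## 2 Preliminaries

**Proximity operator** For $t>0$, the map $\operatorname{prox}_{th}$ acts on each coordinate by soft-thresholding:

$$\operatorname{prox}_{t\gamma|\cdot|}(a)=\operatorname{sign}(a)\max\{|a|-t\gamma,0\}.$$

**Optimality conditions** Define

$$R(x)\triangleq x-\operatorname{prox}_h(x-\nabla f(x)),\qquad \pi(x)\triangleq\|R(x)\|.$$

The residual $\pi$ is continuous. Since $f$ is convex, $\pi$ vanishes exactly on $X^*$.

**Active set and active manifold** Given $x^*\in X^*$, let $s\triangleq\operatorname{sign}(x^*)$ and

$$\mathcal A\triangleq\{i: s^i=0\},\qquad \mathcal S\triangleq\{i:s^i\ne0\},\qquad \mathcal M_*\triangleq\{x:[x]_{\mathcal A}=0\}.$$

The active manifold $\mathcal M_*$ is a subspace. The Riemannian Hessian of $f$ on it is the block $[\nabla^2f]_{\mathcal S\times\mathcal S}$. We define the reduced gradient

$$F(x)\triangleq[\nabla f(x)]_{\mathcal S}+\gamma s .$$

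Optimality of $x^*$ means that $F(x^*)=0$ and $|\nabla_if(x^*)|\le\gamma$ for $i\in\mathcal A$.

## 3 Two-Metric Adaptive Projection Method

We recall Algorithm 1 of [1], with the choice of $H_k$ made in its local convergence theorem. The parameters are $\epsilon,c>0$ and $\sigma,\beta,\tau,\delta\in(0,1)$. Given $x_k$, put $g_k\triangleq\nabla f(x_k)$, $\pi_k\triangleq\pi(x_k)$ and $\epsilon_k\triangleq\min\{\epsilon,\pi_k\}$.

(i) **Partition.** Let

$$\begin{aligned}
I_k^{-+}&\triangleq\{i: x_k^i>\epsilon_k\}\cup\{i:0\le x_k^i\le\epsilon_k,\ g_k^i\le-\gamma\},\\
I_k^{--}&\triangleq\{i: x_k^i<-\epsilon_k\}\cup\{i:-\epsilon_k\le x_k^i\le0,\ g_k^i\ge\gamma\}.
\end{aligned}$$

Their union is $I_k^-$, and its complement is $I_k^+$.

(ii) **Newton step.** Let $\bar g_k\triangleq[g_k]_{I_k^-}$, and let $\bar\omega_k$ equal $\gamma$ on $I_k^{-+}$ and $-\gamma$ on $I_k^{--}$. Set

$$H_k\triangleq[\nabla^2f(x_k)]_{I_k^-\times I_k^-}\succeq0,\qquad \mu_k\triangleq c\,\big\|\big([R(x_k)]_{I_k^+},\ \bar g_k+\bar\omega_k\big)\big\|^\delta .$$

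Choose any $\bar p_k$ such that

$$(H_k+\mu_kI)\bar p_k=\bar g_k+\bar\omega_k+\bar r_k,\qquad \|\bar r_k\|\le\tau\min\{\mu_k\|\bar p_k\|,\ \|\bar g_k+\bar\omega_k\|\}. \tag{2}$$

(iii) **Adaptive projection.** The trial point for a stepsize $t>0$ is

$$x_k^i(t)\triangleq\begin{cases}\max\{x_k^i-t\bar p_k^i,0\},&i\in I_k^{-+},\\ \min\{x_k^i-t\bar p_k^i,0\},&i\in I_k^{--},\\ \operatorname{prox}_{t\gamma|\cdot|}(x_k^i-tg_k^i),&i\in I_k^+.\end{cases} \tag{3}$$

(iv) **Linesearch.** Set $x_{k+1}\triangleq x_k(t_k)$, where $t_k$ is the first $t$ among $1,\beta,\beta^2,\dots$ that satisfies

$$\psi(x_k)-\psi(x_k(t))\ge\sigma t(1-\tau)\mu_k\|\bar p_k\|^2+\frac{\sigma}{t}\big\|[x_k-x_k(t)]_{I_k^+}\big\|^2. \tag{4}$$

The last term is written $\sigma t\|G_t\|^2$ in [1].

If $\pi_k=0$, the method stops at a solution and we regard the sequence as constant from then on. Theorem 4.1 is trivial in that case, so we assume $\pi_k>0$ for all $k$.

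## 4 Convergence property

Throughout this section, $x^*\in X^*$ is fixed and satisfies the following condition.

**Assumption 4.1 (Strict complementarity).** $0\in\operatorname{relint}(\nabla f(x^*)+\partial h(x^*))$. Equivalently, $|\nabla_if(x^*)|<\gamma$ for every $i\in\mathcal A$.

### 4.1 The linesearch near a solution

Choose $\kappa>0$ with $|\nabla_if(x^*)|<\gamma-\kappa$ for all $i\in\mathcal A$. The following inequalities hold at $x^*$, and hence on an open ball $U$ centered at $x^*$:

$$\begin{aligned}
&\pi(x)<\min\{\epsilon,\kappa\},\\
&|\nabla_if(x)|<\gamma-\kappa,\qquad |x^i-\nabla_if(x)|<\gamma &&(i\in\mathcal A),\\
&s^ix^i>\pi(x),\qquad s^i(x^i-\nabla_if(x))>\gamma &&(i\in\mathcal S).
\end{aligned} \tag{5}$$

By the soft-thresholding formula, every $x\in U$ satisfies

$$R(x)=F(x)+[x]_{\mathcal A},\qquad \pi(x)^2=\|F(x)\|^2+\|[x]_{\mathcal A}\|^2. \tag{6}$$

When discussing one iteration, we write $x,p,r,H,\mu$ for $x_k,\bar p_k,\bar r_k,H_k,\mu_k$, and put $z\triangleq[x_k]_{\mathcal A}$. The phrase "$x_k$ is near $x^*$" means that $x_k$ lies in a sufficiently small ball about $x^*$. Its radius depends neither on $k$ nor on the choice made in (2).

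The first lemma records the local form of the method, which is also observed in [1].

**Lemma 4.1.** *If $x_k\in U$, then $I_k^+=\mathcal A$, $I_k^{-+}=\{i:s^i=1\}$, $I_k^{--}=\{i:s^i=-1\}$, and*

$$\mu=c\pi_k^\delta,\qquad (H+\mu I)p=F(x)+r,\qquad \|p\|\le\tfrac2c\,\pi_k^{1-\delta}. \tag{7}$$

*In particular, $p\to0$ as $x_k\to x^*$.*

*Proof.* By (5), $\epsilon_k=\pi_k$. For $i\in\mathcal S$ we have $s^ix^i>\epsilon_k$. For $i\in\mathcal A$ we have $|g_k^i|<\gamma$ and, by (6), $|x^i|\le\epsilon_k$. This determines the partition, so $\bar g_k+\bar\omega_k=F(x)$ and $\mu=c\pi_k^\delta$. Since $H\succeq0$, (2) gives $\mu\|p\|\le\|F(x)+r\|\le2\pi_k$. $\square$

The next lemma is the only estimate of function values that we need.

**Lemma 4.2 (Acceptance test).** *Let $x_k$ be near $x^*$, and let $t\in(0,1]$ satisfy $\kappa t\ge\|z\|$. Then*

$$x_k(t)=x-z-tp\in\mathcal M_*\cap U,$$

*and (4) holds provided that*

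$$F(x_k(t))^Tp+(1-\sigma)\kappa\,\frac{\|z\|}{t}\ \ge\ \sigma(1-\tau)\mu\|p\|^2. \tag{8}$$

*Proof.* Let $y\triangleq x-z-tp\in\mathcal M_*$. Since $\|y-x^*\|\le\|x-x^*\|+\|p\|$, Lemma 4.1 gives $y\in U$ for $x$ near $x^*$. Thus $y$ has the signs $s$ on $\mathcal S$, and the first two cases of (3) truncate nothing. For $i\in\mathcal A$,

$$|x^i-tg_k^i|\le\kappa t+t(\gamma-\kappa)=t\gamma,$$

so $x_k^i(t)=0$. Hence $x_k(t)=y$.

We have $h(x)-h(y)=t\gamma s^Tp+\gamma\|z\|_1$. By convexity, $f(x)-f(y)\ge\nabla f(y)^T(tp+z)$. Adding these and using (5) at $y$ gives

$$\psi(x)-\psi(y)\ge tF(y)^Tp+\kappa\|z\|.$$

The last term of (4) equals $\sigma\|z\|^2/t$, which is at most $\sigma\kappa\|z\|$. Multiplying (8) by $t$ therefore gives (4). $\square$

### 4.2 Manifold identification and superlinear rate

The rate requires the two other local assumptions of [1].

**Assumption 4.2 (Error bound).** There is $c_1>0$ such that $\operatorname{dist}(x,X^*)\le c_1\pi(x)$ for all $x$ in a neighborhood of $x^*$.

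**Assumption 4.3 (Lipschitz Hessian on the manifold).** The block $[\nabla^2f]_{\mathcal S\times\mathcal S}$ is $L_H$-Lipschitz on the intersection of $\mathcal M_*$ with a neighborhood of $x^*$.

We shrink $U$ so that it lies in both neighborhoods.

**Theorem 4.1** (Wu and Xie [1, Theorem 4.4]). *Let $f$ be convex and twice continuously differentiable, and let $\{x_k\}$ be generated by the method of Section 3. Suppose that $\{x_k\}$ has a limit point $x^*\in X^*$ at which Assumptions 4.1–4.3 hold. Then $x_k\to x^*$, and there are constants $K$ and $C'$ such that*

$$x_k\in\mathcal M_*\quad\text{and}\quad\|x_{k+1}-x^*\|\le C'\|x_k-x^*\|^{1+\delta}\qquad\text{for all }k\ge K.$$

**Remark 1.** The statement in [1] also assumes bounded sublevel sets and a Lipschitz gradient on a set containing all trial points. These conditions serve there to show that the method is well defined and globally convergent. Our proof of Theorem 4.1 does not use them.

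The proof applies the test (8) twice. Off the manifold, we choose $t$ so that the second term on the left is bounded away from zero, while the other two terms tend to zero.

**Lemma 4.3 (Identification).** *If $x_k$ is near $x^*$, then $x_{k+1}\in\mathcal M_*$ and $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|\bar p_k\|$.*

On the manifold, we take $t=1$ and show that $F(x_k(1))$ is close to $\mu p$. This both verifies (8) and bounds the next residual.

**Lemma 4.4 (Newton step).** *Let $C\triangleq3c_1/(1-\tau)$. If $x_k\in\mathcal M_*$ is near $x^*$, then $t_k=1$ and*

$$\|x_{k+1}-x_k\|\le C\pi_k,\qquad \pi_{k+1}\le2cC\,\pi_k^{1+\delta}. \tag{9}$$

By (9), the balls with center $x_k$ and radius $2C\pi_k$ are eventually nested. Each then contains the limit point $x^*$, and the theorem follows. Appendix A gives the three proofs.

**Remark 2.** The table shows what replaces each part of the original argument.

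| In [1] | Here |
|---|---|
| Descent estimates and stepsize bound (Lemmas 4.1–4.2, Theorem 4.1), leading to identification (Lemma 4.3) | Test (8) at $t$ of order $\Vert z\Vert$ |
| Global convergence (Theorem 4.2) | Not used |
| Error bound on the manifold (Theorem 4.3) | Not needed separately; (6) puts nearby solutions on $\mathcal M_*$ |
| Step bound, cubic expansion of the objective, and contraction of distances (Lemmas 4.4–4.6) | Estimate (10) at two points, and test (8) at $t=1$ |
| Confinement by a doubly exponential series, and a Cauchy argument (Lemmas 4.7–4.8) | Nested balls |

## 5 Conclusion

The local convergence theorem for the two-metric adaptive projection method follows from one convexity inequality and one Taylor estimate. The linesearch reaches the active manifold because of the first-order gain from zeroing the small coordinates. Of the Newton direction, this part of the argument uses only that it tends to zero. The error bound and the Lipschitz Hessian are needed only after the manifold has been reached.

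## Appendix A Proofs

**Proof of Lemma 4.3.** It suffices to show that $\kappa t_k\ge\|z\|$. Lemma 4.2 then gives $x_{k+1}=x-z-t_kp$, which implies both claims.

The case $z=0$ is immediate. Otherwise $0<\|z\|\le\pi_k<\kappa$, so there is a smallest $t\in\{1,\beta,\beta^2,\dots\}$ with $\kappa t\ge\|z\|$. By minimality, $\|z\|/t>\beta\kappa$. The second term on the left of (8) therefore exceeds the constant $(1-\sigma)\beta\kappa^2$. The other two terms tend to zero as $x_k\to x^*$, because $p\to0$ while $\mu$ and $F$ are bounded on $U$. Thus $t$ satisfies (4) for $x_k$ near $x^*$, and backtracking returns $t_k\ge t$. $\square$

**Proof of Lemma 4.4.** Here $z=0$. Let $v\in\mathcal M_*$ satisfy $x-v\in U$. Integrating the Hessian along the segment from $x$ to $x-v$, which lies in $\mathcal M_*\cap U$, gives

$$\|F(x-v)-F(x)+Hv\|\le\tfrac{L_H}2\|v\|^2.$$

Substituting $F(x)=(H+\mu I)p-r$ and using $\|r\|\le\tau\mu\|p\|$, we obtain

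$$\|F(x-v)-H(p-v)-\mu p\|\le\tau\mu\|p\|+\tfrac{L_H}2\|v\|^2. \tag{10}$$

We use (10) at two points.

First let $\hat x$ be a point of $X^*$ nearest to $x$, and take $v=e\triangleq x-\hat x$. Since $\|e\|\le\|x-x^*\|$, we have $\hat x\in U$ for $x$ near $x^*$. As $\pi(\hat x)=0$, (6) gives $\hat x\in\mathcal M_*$ and $F(\hat x)=0$. Because $H\succeq0$, the left side of (10) is

$$\|(H+\mu I)(p-e)+\mu e\|\ge\mu\|p-e\|-\mu\|e\|\ge\mu\|p\|-2\mu\|e\|.$$

Therefore

$$(1-\tau)\|p\|\le\Big(2+\frac{L_H\|e\|}{2\mu}\Big)\|e\|.$$

The error bound gives $\|e\|\le c_1\pi_k$, so $\|e\|/\mu\le(c_1/c)\pi_k^{1-\delta}\to0$. Hence $\|p\|\le C\pi_k$ for $x$ near $x^*$.

Now take $v=p$, and let $y\triangleq x-p$. By Lemma 4.2, $y=x_k(1)\in\mathcal M_*\cap U$. Since $\|p\|/\mu\le(C/c)\pi_k^{1-\delta}\to0$, we have $\frac{L_H}2\|p\|\le(1-\sigma)(1-\tau)\mu$ for $x$ near $x^*$. Then (10) gives

$$\|F(y)-\mu p\|\le\big(1-\sigma(1-\tau)\big)\mu\|p\|. \tag{11}$$

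By the Cauchy–Schwarz inequality, $F(y)^Tp\ge\sigma(1-\tau)\mu\|p\|^2$, which is (8) at $t=1$. Thus $t_k=1$ and $x_{k+1}=y$. Finally, (6) and (11) give

$$\pi_{k+1}=\|F(y)\|\le2\mu\|p\|\le2cC\,\pi_k^{1+\delta}.\qquad\square$$

**Proof of Theorem 4.1.** Let $V\subseteq U$ be an open ball about $x^*$ on which Lemmas 4.3 and 4.4 apply and $2cC\,\pi(x)^\delta\le\frac12$. Let $B_k$ be the closed ball with center $x_k$ and radius $2C\pi_k$.

Some subsequence $x_{k_m}$ tends to $x^*$. By Lemmas 4.1 and 4.3, $x_{k_m+1}\to x^*$ as well, and $x_{k_m+1}\in\mathcal M_*$ for large $m$. Since $\pi$ is continuous and $\pi(x^*)=0$, there is an index $K$ with $x_K\in\mathcal M_*$ and $B_K\subseteq V$.

Suppose that $x_k\in\mathcal M_*$ and $B_k\subseteq V$. Then $x_{k+1}\in\mathcal M_*$, and (9) gives

$$\pi_{k+1}\le\tfrac12\pi_k,\qquad \|x_{k+1}-x_k\|+2C\pi_{k+1}\le2C\pi_k.$$

Hence $B_{k+1}\subseteq B_k$. By induction, these conclusions and (9) hold for all $k\ge K$.

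Each $B_k$ with $k\ge K$ contains all later iterates, so it contains their limit point $x^*$. Therefore

$$\|x_k-x^*\|\le2C\pi_k\le 2^{K-k+1}C\pi_K\to0.$$

Since $f$ is twice continuously differentiable, $F$ is Lipschitz on $U$, say with constant $L$. By (6), $\pi_k=\|F(x_k)-F(x^*)\|\le L\|x_k-x^*\|$ for $k\ge K$. Consequently,

$$\|x_{k+1}-x^*\|\le2C\pi_{k+1}\le4cC^2\pi_k^{1+\delta}\le4cC^2L^{1+\delta}\,\|x_k-x^*\|^{1+\delta}.\qquad\square$$
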